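# Optimal Best Arm Identification in Concave Bandits at High Confidence

Claude

*Autonomous unpublished manuscript*

***Abstract.*** We study fixed-confidence best arm identification when the mean reward is a bounded concave function on a $d$-dimensional convex body. For $\varepsilon$ polynomially small in $d$ and every $\delta\le e^{-\sqrt d}$, the minimax number of plays needed to find an $\varepsilon$-optimal arm with probability $1-\delta$ is
$$\frac{d^{5/2}\sqrt{\log(1/\delta)}+d^2\log(1/\delta)}{\varepsilon^2},$$
up to powers of $\log(1/\varepsilon)$. The lower bound holds for every $\delta\le1/8$. Over a wide range, the cost of confidence is therefore $\sqrt{\log(1/\delta)}$, a regime that does not occur in the minimax rate of linear bandits.

## 1 Introduction

A learner chooses points of a convex set, observes noisy values of an unknown concave function, and must name a near-maximiser with a prescribed probability of error. In bandit theory this is fixed-confidence best arm identification. In optimisation it is stochastic zeroth-order convex optimisation with one-point feedback. Write $k=\log(1/\delta)$.

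Zaki, Mohan and Gopalan (2019) studied linear rewards. They asked whether the factor $d$ that their analysis loses to adaptive confidence sets can be avoided, and whether their geometric approach extends to non-linear rewards. Asymptotically optimal linear algorithms are now known (Degenne et al., 2020; Jedra and Proutiere, 2020), and the worst-case linear rate is $(d^2+dk)/\varepsilon^2$ (see Maiti et al., 2026). We ask how dimension and confidence interact for general concave rewards.

The online Newton method (Lattimore and György, 2023; Fokkema et al., 2024) needs $\tilde O(d^3/\varepsilon^2)$ plays at constant confidence. Rajaraman and Han (2026) prove a lower bound of order $d^{5/2}/\varepsilon^2$.

Very recent preprints announce that the cubic barrier, or its regret analogue, can be broken (mt0-svg, 2026; arXiv:2612.49284). We have not examined their exponents or proofs, and we claim no priority at constant confidence. However, repeating even an optimal constant-confidence algorithm $k$ times costs at least order $d^{5/2}k/\varepsilon^2$. For $k\ge\sqrt d$, we show that this is suboptimal by a factor $\min\{\sqrt k,\sqrt d\}$, up to logarithms.

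| Result | Sample complexity, times $\varepsilon^2$ |
|---|---|
| Linear rewards, worst arm set | $\Theta(d^2+dk)$ |
| Fokkema et al. (2024), constant $\delta$ | $\tilde O(d^3)$ |
| Rajaraman and Han (2026), no dependence on $\delta$ | $\Omega(d^{5/2})$ |
| Theorem 1 | $\tilde O(d^{11/4}+d^{5/2}\sqrt k+d^2k)$ |
| Theorem 2 | $\tilde\Omega(d^{5/2}\sqrt k+d^2k)$ |

**Our contributions and organization.** Section 3 gives a two-stage algorithm. The first stage learns coordinates in which a coarse level set has small Gaussian width. The second runs an accelerated method that pays for noise only through this width. Section 4 analyses the algorithm and gives a lower bound that matches it for all $k\ge\sqrt d$. Proofs are in the Appendix.

Several ingredients come from earlier work.

- The first stage is an algorithmic form of the $MM^*$ estimate, proved for non-symmetric bodies by Bizeul and Klartag (2025). Paouris and Pathak (2026) use conditioned Gaussian measures for related estimates.
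- Gaussian width was used for linear pure exploration by Katz-Samuels et al. (2020), and Gibbs sampling for noisy optimisation by Belloni et al. (2015).
- The second stage is Nesterov's method, with gradient errors treated in the spirit of d'Aspremont (2008).
- The lower bound combines the hidden tube of Rajaraman and Han with a hidden minimiser (Bakhtiari et al., 2025) and a wall function (Bubeck et al., 2019).

## 2 Problem Statement and Notation

The arm set is a known convex body $\mathcal X\subset\mathbb R^d$. We work with losses, so playing $x$ returns $f(x)$ plus independent $\mathcal N(0,1)$ noise, where $f:\mathcal X\to[0,1]$ is unknown and convex. An algorithm is $(\varepsilon,\delta)$-PAC if, for every such $f$, it stops and returns $\hat x$ with $f(\hat x)\le\inf f+\varepsilon$ with probability at least $1-\delta$. Define
$$\mathsf N(d,\varepsilon,\delta)=\sup_{\mathcal X}\ \inf_{(\varepsilon,\delta)\text{-PAC}}\ \sup_f\ \mathbb E[\text{number of plays}].$$

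Put $\ell=\log(1/\varepsilon)$ and $q=2d\ell$. The letters $c,C$ denote absolute constants, and $Z,Z'$ denote independent standard Gaussian vectors. A tilde hides powers of $\ell$, and "poly" denotes a quantity at most $(d\ell)^C$.

We assume $d\ge C_0$, $\varepsilon\le d^{-C_0}$ and $\delta\le1/8$. The constant $C_0$ is chosen last, so that every poly below is at most $\varepsilon^{-1/3}$.

## 3 The Reshape-and-Accelerate Algorithm

### 3.1 Ingredients of the algorithm

**Extension.** By John's theorem, assume that $\mathcal X$ lies between the centred balls of radii $1$ and $d$. Let $\rho(x)$ be the smallest $t\ge1$ with $x/t\in(1-\varepsilon)\mathcal X$, and set
$$\phi(x)=\rho(x)f\big(x/\rho(x)\big)+\frac{\rho(x)-1}{\varepsilon}-f_*,\qquad f_*=\min_{(1-\varepsilon)\mathcal X}f .$$
This function is convex on $\mathbb R^d$ (Fokkema et al., 2024, Lemma 4). It is non-negative and vanishes at some point $x^*$. It satisfies $|x|/d-1\le\phi(x)\le1+4|x|/\varepsilon$, so it is $4/\varepsilon$-Lipschitz. The arm $x/\rho(x)$ is $(\phi(x)+\varepsilon)$-optimal.

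**Charts.** A chart is an invertible affine map $x\mapsto o+Ax$. When working in a chart, we write $\phi(x)$ for $\phi(o+Ax)$ and express $x^*$ in the same coordinates. For a level $M$, let
$$K=\{\phi\le M\},\qquad h(v)=\sup_{y\in K}\langle v,y-x^*\rangle .$$

**Definition 1.** A chart is *$(M,\omega)$-good* if $\mathbb E\phi(Z/L)\le M$ and $\mathbb Eh(Z)\le\omega$, where $L=\tilde O(1)$ is fixed below.

In a good chart $0\in K$, and $|y-x^*|\le\sqrt{2\pi}\,\omega\le3\omega$ for all $y\in K$.

**Gibbs draws.** For a potential $V(x)=\beta\,\mathbb E\phi(o+A(x+\sigma Z))$, consider the law
$$p_{V,a,\lambda}(dx)\propto\exp\Big(-V(x)-\frac{|x-a|^2}{2\lambda}\Big)dx .$$
Call $(V,a,\lambda)$ *admissible* if $1\le\beta\le\mathrm{poly}/\varepsilon$, $\|A\|\le\varepsilon^{-4}$, both $\lambda$ and $1/\sigma$ lie in $[1,\mathrm{poly}]$, and $V(0)+|a|\le\mathrm{poly}$.

**Proposition 1.** *Fix $\zeta=1/\mathrm{poly}$. There is a procedure $\mathrm{Draw}(V,a,\lambda)$ that uses $\tilde O(\lambda\beta^2/\sigma^2)+\beta\,\mathrm{poly}$ plays. On admissible input, its output can be coupled to lie within $\zeta$ of an exact sample from $p_{V,a,\lambda}$, except with probability $e^{-q}$.*

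### 3.2 The algorithm

We describe the case $\sqrt d\le k\le d$, to which the others reduce. Set
$$\kappa=C_1\ell,\qquad \tau=c_1/\sqrt\ell,\qquad L=C_2\kappa^2/\tau,\qquad s=(d/k)^{1/4}.$$

**Sampling rule, Stage I (reshape).** Start from $o=0$, $A=I/\sqrt d$, $M=2$ and $\omega=Ld^2$. While $M\ge2s\varepsilon$, perform the following round in the current chart.

1. Let $V(x)=\frac{\kappa d}{M}\mathbb E\phi(x+\frac{Z}{\kappa L})$, $T=\lceil\kappa\omega^2/d\rceil$ and $X_0=0$. For $0\le j<T$, take a fresh $Z$ and set $X_{j+1}=\mathrm{Draw}(V,X_j+\tau Z,1)$. Let $\bar X$ be the average of $X_1,\dots,X_T$.
2. Repeat $\lceil Cq\rceil$ times: choose $j<T$ uniformly, take a fresh $Z$, and obtain two outputs $X,X'$ of $\mathrm{Draw}(V,X_j+\tau Z,1)$. Let $\hat S$ be the average of $\frac12(X-X')(X-X')^\top$, with its eigenvalues clipped at $1$.
3. Update $o\leftarrow o+\frac34A\bar X$, then $A\leftarrow A(\frac18I+8\hat S)$, $M\leftarrow M/2$ and $\omega\leftarrow\max\{\omega/2,Ld\}$.

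**Sampling rule, Stage II (accelerate).** In the final chart, let $\vartheta=\varepsilon/(C_3L^2M)$ and
$$F(x)=\frac{d}{\vartheta M}\,\mathbb E\phi\Big(x+\frac{\vartheta Z}{2L}\Big),\qquad \Psi(z)=\frac dM\,\mathbb E\phi\Big(\frac{z+Z/L}{2}\Big).$$
Let $N=\lceil\sqrt d\rceil$, $b=\lceil k/N\rceil$ and $x_0=z_0=0$. For $t=1,\dots,N$, with $\alpha_t=2/(t+1)$:

1. Set $y_t=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1}$.
2. Let $\hat g_t$ be $y_t$ minus the average of $b$ outputs of $\mathrm{Draw}(F,y_t,1)$.
3. Set $z_t=\mathrm{Draw}(\Psi,\ z_{t-1}-t\hat g_t/2,\ 8Lt)$.
4. Set $x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_t$.

**Stopping rule.** Stop after one more call, $Y=\mathrm{Draw}(F,x_N,1)$. The total number of plays is deterministic.

**Recommendation rule.** Return the arm $x/\rho(x)$, where $x=o+AY$.

## 4 Analysis

### 4.1 Upper bound

**Theorem 1.** *On every convex body there is an $(\varepsilon,\delta)$-PAC algorithm whose number of plays is always at most*
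$$\ell^{C}\,\frac{d^{11/4}+d^{5/2}\sqrt k+d^2k}{\varepsilon^2}.$$

The proof rests on three lemmas. The first says that Gibbs means respond almost linearly to a small Gaussian shift. Write $m(a)$ and $S(a)$ for the mean and covariance of $p_{V,a,1}$, and let $\eta=1/192$.

**Lemma 1.** *For fixed points $X_0,\dots,X_{T-1}$, define*
$$\Phi(z)=\frac1T\sum_jm(X_j+\tau z),\qquad \bar S=\frac1T\sum_j\mathbb ES(X_j+\tau Z),\qquad R(z)=\frac{\Phi(z)-\mathbb E\Phi(Z)}{\tau}-\bar Sz .$$
*Every convex $\varepsilon^{-6}$-Lipschitz function $\psi$ satisfies $\mathbb E\psi(\pm R(Z))\le\mathbb E\psi(\eta Z)+\varepsilon$.*

Consequently, directions of large variance can be stretched safely, while the level set is provably thin in directions of small variance. This improves both conditions of Definition 1 at once.

**Lemma 2.** *A round of Stage I turns an $(M,\omega)$-good chart into an $(M/2,\omega/2)$-good chart, except with probability $\mathrm{poly}\cdot e^{-q}$.*

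**Lemma 3.** *Started from an $(M,Ld)$-good chart, Stage II produces $Y$ with $\phi(Y)\le\varepsilon$, except with probability $e^{-2k}+\mathrm{poly}\cdot e^{-q}$.*

**Note 1.** Stage I and the draws from $\Psi$ cost $\tilde O(d^3/(s^2\varepsilon^2))$, and they already fail with probability below $e^{-d}$. Only the draws from $F$ pay for confidence, at cost $\tilde O(kd^2s^2/\varepsilon^2)$. Balancing the two produces $\sqrt k$.

### 4.2 Lower bound

**Theorem 2.** *For every $\delta\le1/8$,*
$$\mathsf N(d,\varepsilon,\delta)\ge\frac c{\varepsilon^2}\Big(\frac{d^{5/2}\sqrt k}{\ell^2}+d^2k\Big).$$

The two terms come from separate constructions.

**Lemma 4.** *On the simplex, every $(\varepsilon,\delta)$-PAC algorithm needs $cd^2k/\varepsilon^2$ expected plays for some $f$.*

**Lemma 5.** *Let $\varepsilon\le d^{-4}$ and $C_4\ell\le k\le d/5$. On the Euclidean ball, every $(\varepsilon,\delta)$-PAC algorithm needs $cd^{5/2}\sqrt k/(\ell\varepsilon^2)$ expected plays for some $f$.*

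Theorems 1 and 2 give the main result.

**Corollary 1.** *The minimax sample complexity satisfies*
$$\mathsf N(d,\varepsilon,\delta)=\begin{cases}\tilde\Theta\big(d^{5/2}\sqrt{\log(1/\delta)}\,/\varepsilon^2\big),& e^{-d}\le\delta\le e^{-\sqrt d},\\[2pt] \tilde\Theta\big(d^2\log(1/\delta)/\varepsilon^2\big),&\delta\le e^{-d}.\end{cases}$$

**Note 2.** Since the budget in Theorem 1 is deterministic, the corollary also determines the fixed-budget error exponent. With $n\ge\ell^Cd^{11/4}/\varepsilon^2$ plays, the minimax error probability is
$$\exp\big(-\tilde\Theta(\min\{n^2\varepsilon^4/d^5,\ n\varepsilon^2/d^2\})\big).$$
The exponent grows quadratically in $n$ before it becomes linear.

## 5 Conclusion and future work

We have determined the minimax sample complexity of concave best arm identification, up to logarithms, for all $\delta\le e^{-\sqrt d}$ and polynomially small $\varepsilon$. For larger $\delta$ our bounds do not match: they differ by a factor $\tilde O(d^{1/4}/\sqrt k)$. The results are worst-case, assume Gaussian noise, and do not address running time. It would be interesting to know whether a greedy rule, such as the MaxOverlap rule of Zaki et al., can attain the same rates.

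## 6 Appendix

### 6.1 Tools

We use four standard facts.

- **(T1)** (Caffarelli, 2000.) For convex $V$, the law $p_{V,a,1}$ is a $1$-Lipschitz image of the standard Gaussian. It therefore inherits Gaussian concentration and the Poincaré inequality.
- **(T2)** (Maurey–Pisier; Pisier, 1986.) For a Lipschitz vector-valued map $G$ and convex $\psi$, we have $\mathbb E\psi(G(Z)-\mathbb EG(Z))\le\mathbb E\psi(\frac\pi2DG(Z)Z')$.
- **(T3)** (Jensen.) If $B_1B_1^\top\preceq B_2B_2^\top$ and $\psi$ is convex, then $\mathbb E\psi(B_1Z)\le\mathbb E\psi(B_2Z)$.
- **(T4)** (Tropp, 2012.) For symmetric $d\times d$ matrices $B_i$, we have $\mathbb E\operatorname{tr}\exp(\sum_iZ_iB_i)\le d\exp(\frac12\|\sum_iB_i^2\|)$.

Differentiation gives $Dm=S$, and (T1) gives $0\preceq S\preceq I$. For $X\sim p_{V,a,\lambda}$ with mean $m$, and any fixed $u$, integration by parts gives
$$\mathbb E\nabla V(X)=\frac{a-m}\lambda,\qquad \mathbb E\langle\nabla V(X),X-u\rangle=d-\frac{\mathbb E\langle X-a,X-u\rangle}\lambda\le d+\frac{\langle a-m,m-u\rangle}\lambda. \tag{1}$$

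**Lemma 6.** *Suppose each of $\xi_1,\dots,\xi_T$ is within $1/T$ of an adapted vector $\xi_j'$ satisfying $\mathbb E[e^{\langle v,\xi_j'\rangle}\mid\text{past}]\le e^{|v|^2}$ for all $v$. Let $v_j$ be predictable. Except with probability $(T+2)e^{-q}$, the following hold for all $t\le T$:*
$$|\xi_t|^2\le Cq,\qquad\Big|\sum_{j\le T}\xi_j\Big|^2\le CqT,\qquad\sum_{j\le t}\langle v_j,\xi_j\rangle\le\frac1{100}\max_{j\le t}|v_j|^2+CqT .$$

*Proof.* The first two bounds follow from a net of the sphere. Ville's inequality gives $\sum_{j\le t}\langle v_j,\xi'_j\rangle\le\gamma\sum_{j\le t}|v_j|^2+q/\gamma$ for all $t$, except with probability $e^{-q}$. Take $\gamma=1/(200T)$. The perturbations add at most $\max|v_j|\le\max|v_j|^2/200+50$. ∎

### 6.2 Proof of Proposition 1

Rescaling replaces $\sigma$ by $\sigma/\sqrt\lambda$, so assume $\lambda=1$. We discard poly many events, each of probability at most $e^{-2q}$.

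*Derivatives.* The function $\psi(x)=\beta\phi(o+Ax)$ is non-negative, $\varepsilon^{-C}$-Lipschitz and at most $V$. For a unit vector $v$, splitting at $|\langle Z,v\rangle|=C\sqrt\ell$ gives
$$\mathbb E\big[\psi(x+\sigma Z)(1+\langle Z,v\rangle^2)\big]\le C\ell\,(V(x)+1). \tag{2}$$
By Gaussian integration by parts, $|\nabla V|$ and $\|\nabla^2V\|$ are at most $H(V+1)$, where $H=C\ell/\sigma^2$. In particular, $\log(V+1)$ is $H$-Lipschitz.

*The diffusion.* Let $U(x)=V(x)+|x-a|^2/2$. Run $dX=-\nabla U(X)dt+\sqrt2\,dB$ from $0$ until time $T_0=C\ell$. Strong convexity gives
$$\langle\nabla U(x),x\rangle\ge U(x)-U(0)+|x|^2/2 .$$
Thus $|X|^2$ has drift at most $\mathrm{poly}-|X|^2$ and quadratic variation rate $8|X|^2$. The exponential martingale inequality gives $\sup_t|X_t|\le\mathrm{poly}$.

The same display now gives $U\le\mathrm{poly}\cdot(1+|\nabla U|)$ along the path, and hence $\Delta U\le\frac12|\nabla U|^2+\mathrm{poly}$. So $U(X)$ has drift at most $\mathrm{poly}-\frac12|\nabla U|^2$ and quadratic variation rate $2|\nabla U|^2$. The martingale inequality again gives $\sup_tV(X_t)\le V_{\max}=\mathrm{poly}$.

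Drive a stationary copy $X'$ with the same Brownian motion. By (1) with $u=0$, and by (T1), $|X'_0|\le\mathrm{poly}$. Strong convexity then gives $|X_{T_0}-X'_{T_0}|\le e^{-T_0}|X_0'|\le\zeta/2$.

*Gradient estimates.* Fix a step size $\gamma$ and a point $x$ with $V(x)\le3(V_{\max}+1)$. Split $\psi$ into three non-negative parts:
$$\psi_1=\beta\big(f(\cdot/\rho)-f_*\big),\qquad\psi_2=\beta(\rho-1)/\varepsilon,\qquad\psi_3=\beta(\rho-1)f(\cdot/\rho).$$
The contribution of $\psi_2$ to $\nabla V$ is known. Since $\psi_3\le\varepsilon\psi$, its contribution has norm at most $\varepsilon\,\mathrm{poly}$ by (2), and we ignore it.

For $\psi_1$, take Gaussian vectors $Z_1,\dots,Z_n$. Play the arms corresponding to $x\pm\sigma Z_i$, observe $y_i^\pm$, and form
$$\frac\beta{2\sigma n}\sum_i(y_i^+-y_i^-)Z_i .$$
Because $\psi_1\le\min\{\beta,\psi\}$, each coordinate of $\psi_1(x\pm\sigma Z_i)Z_i$ has second moment at most $\beta\,\mathrm{poly}$. It is bounded by $\beta\,\mathrm{poly}$ once $|Z_i|$ is truncated at poly. By Bernstein's inequality, the noiseless part of the estimate has error at most $\mathrm{poly}\cdot\sqrt{\beta/n}$ for $n\ge\beta$.

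Take $n=\lceil\gamma\beta^2/\sigma^2+\beta\,\mathrm{poly}\rceil$, and discard the event $\sum Z_iZ_i^\top\not\preceq2nI$. Given the $Z_i$, the noise part is Gaussian with covariance at most $\beta^2I/(\sigma^2n)\preceq I/\gamma$. Add independent Gaussian noise to make this covariance exactly $2I/\gamma$. We obtain $\nabla V(x)+\mathcal N(0,2I/\gamma)$ plus an error $e$, where $|e|$ is below any prescribed $1/\mathrm{poly}$.

*Coupling.* Draw runs gradient descent on $U$ from $0$ with these estimates, for $T_0/\gamma$ steps of size $\gamma$. Couple the Gaussian parts with the increments of $B$, and let $\hat X$ be the resulting Euler interpolation.

While $|\hat X-X|\le1/H$, we have $V(\hat X)\le3(V_{\max}+1)$. Within a step, $\hat X$ then moves at most $\sqrt\gamma\,\mathrm{poly}$. Monotonicity of $\nabla U$ gives
$$\frac d{dt}|\hat X-X|\le\sqrt\gamma\,\mathrm{poly}+|e| .$$
Choosing $\gamma$ and $|e|$ to be small inverse polynomials keeps this distance below $\min\{\zeta,1/H\}/2$ until time $T_0$. The procedure uses $2nT_0/\gamma$ plays. ∎

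From now on we analyse the process in which every call returns an exact sample perturbed by at most $\zeta$, with $\zeta$ a sufficiently small $1/\mathrm{poly}$. Proposition 1 couples this process to the algorithm until the first inadmissible call. On the events constructed below, no call is inadmissible. Note that always $\|A\|\le9^{\log_2(2/\varepsilon)}\le\varepsilon^{-4}$, so $\phi$ is $\varepsilon^{-6}$-Lipschitz in every chart.

### 6.3 Proof of Lemma 1

Let $X$ be a centred sample from $p_{V,a,1}$. For symmetric $B$, the Cauchy–Schwarz and Poincaré inequalities give
$$\operatorname{tr}(B\,\partial_vS)=\m\mathbb E[\langle v,X\rangle X^\top BX]\le2|v|\,(\mathbb E|BX|^2)^{1/2}\le2|v|\,\|B\|_{\rm HS}.$$
Hence $J(z)=\frac1T\sum_jS(X_j+\tau z)$ satisfies $\|\partial_vJ\|_{\rm HS}\le2\tau|v|$. The tensor $DJ$ is symmetric, so
$$v^\top\sum_i(\partial_iJ)^2v=\|\partial_vJ\|^2_{\rm HS}\le4\tau^2|v|^2 .$$
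By (T2) and (T4), $\mathbb E\operatorname{tr}e^{t(J(Z)-\bar S)}\le de^{\pi^2t^2\tau^2/2}$ for all real $t$. For small $c_1$, it follows that $\frac\pi2\|J(Z)-\bar S\|\le\eta$ except with probability $\varepsilon^{10}$.

The map $R$ is centred and has Jacobian $J-\bar S$. By (T2),
$$\mathbb E\psi(\pm R(Z))\le\mathbb E\psi\big(\tfrac\pi2(J(Z)-\bar S)Z'\big).$$
On the likely event, apply (T3). On its complement, the expectation over $Z'$ is at most $\psi(0)+2\varepsilon^{-6}\sqrt d$, and $\psi(0)\le\mathbb E\psi(\eta Z)$. The total excess is at most $2\varepsilon^4\sqrt d\le\varepsilon$. ∎

### 6.4 Proof of Lemma 2

Let $u=(1-1/\kappa)x^*$. For $y\in K$,
$$u+\frac{y-x^*}\kappa+\frac Z{\kappa L}=\Big(1-\frac2\kappa\Big)x^*+\frac1\kappa\,y+\frac1\kappa\cdot\frac ZL ,$$
so $V(u+(y-x^*)/\kappa)\le2d$. Apply the tangent inequality at $x$ and maximise over $y$ to get
$$V(x)+\frac{h(\nabla V(x))}\kappa\le\Gamma(x):=2d+\langle\nabla V(x),x-u\rangle . \tag{3}$$
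Both terms on the left are non-negative.

*The chain.* Let $m_j$ and $\Gamma_j$ be the expectations of $X$ and $\Gamma(X)$ given $X_j$, where $X\sim p_{V,X_j+\tau Z,1}$ and $Z$ is also averaged out. By (1),
$$2\Gamma_j\le8d+|X_j-u|^2-|m_j-u|^2 .$$
The increments $\xi_j=X_{j+1}-m_j$ satisfy the hypothesis of Lemma 6, by (T1) and because $m$ is $1$-Lipschitz. Also $|u|^2\le9\omega^2\le dT$. Summing over $j$ and applying Lemma 6 with $v_j=m_j-u$ gives, for every $t<T$,
$$2\sum_{j\le t}\Gamma_j+|m_t-u|^2\le CqT+\tfrac1{50}\max_{j<t}|m_j-u|^2 .$$
Therefore $|X_j|\le C\sqrt{qT}$ for all $j$. Since $V(0)\le\kappa d$, all calls are admissible once we discard the events $|Z|^2>Cq$.

Use bars for averages over $j<T$, and put $\bar G=\frac1T\sum_j(X_j-m_j)=\bar\xi-X_T/T$. Since $T\ge\kappa L^2d$, for large $C_1$ we have
$$\bar\Gamma\le\frac{\kappa d}{10},\qquad|\bar\xi|,\ |\bar G|\le\frac1{100L}. \tag{4}$$

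Now condition on the chain, and take $\Phi,\bar S,R$ from Lemma 1, so that $\mathbb E\Phi(Z)=\bar m$. Up to the negligible perturbations, the vectors $(X-X')/\sqrt2$ of step 2 are independent and sub-Gaussian with covariance $\bar S\preceq I$. The standard covariance estimation bound gives $\|\hat S-\bar S\|\le\eta$, except with probability $\mathrm{poly}\cdot e^{-q}$. Let $B=\frac18I+8\hat S$.

*First condition.* With $\theta=8/(\tau L)\le3/4$, we have the convex combination
$$\frac34\bar X+\frac{BZ}L=\frac18\cdot\frac ZL+\frac1{24}\cdot\frac{(\hat S-\bar S)Z}{\eta L}+\frac1{24}\cdot\frac{-R(Z)}{\eta L}+\frac1{24}\cdot18\bar\xi+\theta\,\Phi(Z)+\Big(\frac34-\theta\Big)\bar m .$$
We bound $\mathbb E\phi$ at each of the six points.

- The first two give at most $M$ each, by goodness and (T3).
- The third gives at most $2M$, by Lemma 1.
- The fourth gives at most $2M$. Indeed, condition $Z$ on a half-space through the origin and apply Jensen's inequality. This gives $\phi(v/L)\le2M$ for $|v|=\sqrt{2/\pi}$, and by convexity for all shorter $v$.
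- The last two give at most $M/10$ each, by (3), (4) and Jensen's inequality.

The weighted total is at most $(\frac18+\frac5{24}+\frac3{40})M\le M/2$.

*Second condition.* By (1), the average over $j$ of $\mathbb E\nabla V$ under $p_{V,X_j+\tau Z,1}$ equals
$$\bar G+\tau(I-\bar S)Z-\tau R(Z).$$
By (3), the expectation of $h$ at this vector is at most $\kappa\bar\Gamma$. The function $h$ is sublinear and $3\omega$-Lipschitz, so Lemma 1 and (4) give
$$\mathbb Eh\big((I-\bar S)Z\big)\le\frac{\kappa^2d}\tau+\frac{3\omega}{100L\tau}+\eta\omega+\varepsilon\le2\eta\omega .$$
The last step uses $\omega\ge Ld$ and a large $C_2$.

Convexity of $t\mapsto(\frac18+8t)^{-1}$ on $[0,1]$ gives $B^{-1}\preceq\frac18I+8(I-\hat S)$, and these two matrices commute. By (T3),
$$\mathbb Eh(B^{-1}Z)\le\omega/8+8(\eta+2\eta)\omega\le\omega/2 .$$
The left side is the width of $K$ in the new chart. Halving $M$ only shrinks $K$. ∎

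### 6.5 Proof of Lemma 3

Define the envelope $\tilde F(x)=-\log\mathbb Ee^{-F(x+Z)}\ge0$. Its gradient is $x-m(x)$ and its Hessian is $I-S(x)$. Thus it is convex and $1$-smooth, and $|\nabla\tilde F|^2\le2\tilde F$.

*The comparator.* Let $u=(1-\vartheta)x^*\in K$. Convexity gives $\Psi(u)\le d$. With $\sigma=\vartheta/(2L)$, it also gives $\mathbb EF(u+\sigma Z)\le d$. By the Gibbs variational principle,
$$\tilde F(u)\le d+\mathrm{KL}\big(\mathcal N(u,\sigma^2I)\,\|\,\mathcal N(u,I)\big)\le d+d\log(1/\sigma)\le q .$$

*Gradient noise.* Put $\|v\|_K=\max\{h(v),h(-v)\}$. Since $\phi(z/2)\le M\Psi(z)/d$, we have $z/2-x^*\in(1+\Psi(z)/d)(K-x^*)$. Writing $z-u=2(z/2-x^*)-(0-x^*)-(u-x^*)$ gives
$$\langle v,z-u\rangle\le\|v\|_K\big(4+2\Psi(z)/d\big). \tag{5}$$

Let $g_t=\nabla\tilde F(y_t)$. Up to the perturbation, $g_t-\hat g_t$ is an average of $b$ centred Gibbs samples. By (T1)–(T3), the expected $\|\cdot\|_K$-norm of this average is at most $\pi\omega$. So its Euclidean distance $r$ from the set $\{\|v\|_K\le8\omega\}$ has median zero. Gaussian concentration gives $\mathbb P(r>x)\le e^{-bx^2/2}$, and hence $\mathbb Ee^{br^2/4}\le2$.

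Let $r_t$ be the distance of $g_t-\hat g_t$ from the same set. A Chernoff bound shows that, except with probability $e^{-2k}$,
$$\sum_tr_t^2\le CN+Ck/b\le CN .$$
With $\nu=16L$ and $\omega=Ld$, inequality (5) gives, for every $z$,
$$\langle g_t-\hat g_t,z-u\rangle\le2\nu d+\nu\Psi(z)+r_t|z-u| . \tag{6}$$

*One iteration.* Let $m_t$ be the mean of the Gibbs law from which $z_t$ is drawn. Apply (1) with $\lambda=\nu t/2$, together with convexity of $\Psi$ and $\Psi(u)\le d$:
$$\nu t\,\Psi(m_t)+t\langle\hat g_t,m_t-u\rangle\le2\nu td+|z_{t-1}-u|^2-|m_t-u|^2-|m_t-z_{t-1}|^2 . \tag{7}$$
Let $w_t=t(t+1)/2$ and $x_t'=(1-\alpha_t)x_{t-1}+\alpha_tm_t$. Smoothness and convexity at $y_t$ give
$$w_t\tilde F(x_t')\le w_{t-1}\tilde F(x_{t-1})+t\tilde F(u)+t\langle g_t,m_t-u\rangle+|m_t-z_{t-1}|^2 . \tag{8}$$

Define $E_t=w_t\tilde F(x_t)+|z_t-u|^2$ and $E_t'=w_t\tilde F(x_t')+|m_t-u|^2$. Add (7), (8) and $t$ times (6) at $z=m_t$. The $\Psi$ terms cancel, leaving
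$$E_t'\le E_{t-1}+t(q+4\nu d)+tr_t\sqrt{E_t'} .$$
With $\xi_t=z_t-m_t$, smoothness also gives
$$E_t\le E_t'+\langle v_t,\xi_t\rangle+2|\xi_t|^2,\qquad v_t=t\nabla\tilde F(x_t')+2(m_t-u),\qquad|v_t|^2\le8E_t' .$$

*Summation.* Apply Lemma 6 after dividing $\xi_t$ and $v_t$ by $\sqrt{8LN}$. Use $E_0\le9L^2d^2$ and $\sum_ttr_t\le CN^2$. Then $E^*=\max_tE_t'$ satisfies
$$E^*\le9L^2d^2+CN^2Lq+CN^2\sqrt{E^*}+0.08\,E^* .$$
Since $N^2\le4d$ and $q\le Ld$, every $E_t'$ and $E_t$ is at most $CL^2d^2$. All iterates are therefore bounded by poly. Since $F(0)\le d/\vartheta$ and $\Psi(0)\le d$, all calls are admissible. Moreover, $\tilde F(x_N)\le CL^2d$.

Finally, $p_{F,x_N,1}$ has density $e^{\tilde F(x_N)-F}$ with respect to $\mathcal N(x_N,I)$. So an exact sample satisfies $F\le\tilde F(x_N)+q$, except with probability $e^{-q}$. Because $\log(F+1)$ is poly-Lipschitz, the perturbed sample satisfies $F(Y)\le CL^2d$. Hence $\phi(Y)\le CL^2\vartheta M\le\varepsilon$ for large $C_3$. ∎

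### 6.6 Proof of Theorem 1

We achieve accuracy $4\varepsilon$ and then rescale $\varepsilon$.

*The case $\sqrt d\le k\le d$.* We have $\phi\le1$ on the ball of radius $1/2$, and $\{\phi\le2\}$ lies in the ball of radius $3d$. Together with a Gaussian tail bound, this shows that the initial chart is $(2,Ld^2)$-good.

By Lemma 2, Stage I ends in an $(M,Ld)$-good chart with $s\varepsilon\le M<2s\varepsilon$. By Lemma 3, the recommendation is $2\varepsilon$-optimal, except with probability $e^{-2k}+\mathrm{poly}\cdot e^{-q}\le\delta$.

By Proposition 1, the costs are as follows, up to an additive $\mathrm{poly}/\varepsilon\le\varepsilon^{-2}$.

- A round of Stage I costs $\tilde O(d\omega^2/M^2)$, and $\omega/M\le\max\{Ld/M,Ld^2\}$. The stage costs $\tilde O(d^3/(s\varepsilon)^2)$.
- The draws from $\Psi$ cost $\tilde O(N^2d^2/M^2)=\tilde O(d^3/(s\varepsilon)^2)$.
- The $O(k)$ draws from $F$ cost $\tilde O(kd^2s^2/\varepsilon^2)$.

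Each of these is $\tilde O(d^{5/2}\sqrt k/\varepsilon^2)$.

*The case $k<\sqrt d$.* Run the algorithm with $k=\sqrt d$.

*The case $k>d$.* Run the algorithm $n=4\lceil k/d\rceil$ times with error probability $e^{-d}$, at total cost $\tilde O(d^2k/\varepsilon^2)$. At least half of the outputs are $2\varepsilon$-optimal, except with probability $2^ne^{-dn/2}$.

Play each output $Cd^2/\varepsilon^2$ times. Fewer than $n/(8d+8)$ of the empirical means err by more than $\varepsilon$, except with probability $2^ne^{-2dn}$. The two failure probabilities sum to at most $\delta$.

Keep the $n/4$ outputs with the smallest empirical means. The fraction of these that are not $4\varepsilon$-optimal is less than $1/(d+1)$. Recommend a centerpoint of the kept outputs, that is, a point such that every half-space containing it contains at least a $1/(d+1)$ fraction of them. By separation, it lies in the convex hull of the $4\varepsilon$-optimal outputs, so it is $4\varepsilon$-optimal. ∎

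### 6.7 Proof of Lemma 4

On $\{x\ge0:\sum_ix_i\le1\}$, let $f_0=\frac12$ and, for $i<j$, let
$$f_{ij}(x)=\tfrac12-8\varepsilon\min\{x_i,x_j\}.$$
These functions are convex. Their $\varepsilon$-optimal sets $\{\min\{x_i,x_j\}\ge3/8\}$ are disjoint.

So, for all pairs but one, the recommendation under $f_0$ is wrong for $f_{ij}$ with probability at least $1/2$. For those pairs, data processing gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\ge\frac12\log\frac1{4\delta}\ge k/6$.

On the other hand, $\sum_{i<j}\min\{x_i,x_j\}^2\le\sum_{i<j}x_ix_j\le\frac12$. By the chain rule, the divergences sum to at most $16\varepsilon^2\,\mathbb E_0[\text{number of plays}]$. Comparing the two bounds proves the lemma. ∎

### 6.8 Proof of Lemma 5

Notation in this proof is local. Set
$$m=\lfloor d/2\rfloor,\qquad s=(m/k)^{1/4},\qquad n=\Big\lfloor\frac{c_2m^{5/2}\sqrt k}{\ell\varepsilon^2}\Big\rfloor,\qquad R=c_3\sqrt{m/\ell}.$$
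Then $n\le\varepsilon^{-3}$. For large $C_4$, we also have $R\ge1$ and $\log n\le m/2$. Suppose that an algorithm uses at most $n/100$ expected plays on every valid loss. We show that it is not $(\varepsilon,\delta)$-PAC.

*The tube.* The arms are the points $(a,w)\in\mathbb R^m\times\mathbb R^m$ in the ball of radius $4R$, ignoring one coordinate if $d$ is odd. Independently draw:

- an $m\times m$ matrix $W$ with independent $\mathcal N(0,1/m)$ entries;
- a vector $\theta\sim\mathcal N(0,I/(256m))$;
- a uniform unit vector $u\in\mathbb R^m$.

Put $v=(a,\,s(w-Wa))$. Let $H(v)=|v|^2$ for $|v|\le1$ and $H(v)=2|v|-1$ otherwise. Let $\chi(v)=(1-|v|^2)_+^2$ and $\Lambda=40sR$. Define
$$g=\max\{H(v),\ \Lambda(|a|-2)\}+\chi(v)\langle\theta,a\rangle,\qquad f=\tfrac12+3\varepsilon g .$$

Each of the conditions $\|W\|\le3$ and $|\theta|\le1/8$ fails with probability at most $e^{-m/2}$. Suppose both hold. Since $|\nabla\chi|\le2$ and $\|\nabla^2\chi\|\le8$, the Hessian of $\chi\langle\theta,a\rangle$ has norm at most $12|\theta|<2$. So the $C^1$ function $g_0=H+\chi\langle\theta,a\rangle$ is convex, and so is $g=\max\{g_0,\Lambda(|a|-2)\}$. The values of $f$ lie in $[0,1]$.

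*The hidden minimiser.* Let $\mathcal V=\{v:|\langle a,u\rangle|\le|a|/(40R)\}$. Let $g_u$ be the supremum of the tangent affine functions of $g_0$ and of $\Lambda(|a|-2)$, taken at their points of differentiability in $\mathcal V$. Then $g_u$ is convex, $\langle\theta,a\rangle\le g_u\le g$, and $g_u=g$ on $\mathcal V$. Thus $f_u=\frac12+3\varepsilon g_u$ is a valid loss.

Suppose that $\langle\theta,u\rangle\le-1/R$. The point $v_u=(Ru,0)$ corresponds to an arm, and $|\langle v,v_u\rangle|\le|a|/40$ on $\mathcal V$. At $v_u$, the tangents of $\Lambda(|a|-2)$ are below $-1/2$, as are the tangents of $g_0$ taken at points with $|v|\ge1$. For $|v|<1$, the tangent of $g_0$ evaluated at $v_u$ equals
$$2\langle v,v_u\rangle-|v|^2+\chi R\langle\theta,u\rangle+4(1-|v|^2)\langle\theta,a\rangle\big(|v|^2-\langle v,v_u\rangle\big).$$
This is at most $\frac1{16}-\frac{|v|^2}2-(1-|v|^2)^2\le-\frac38$. Hence $g_u(v_u)\le-3/8$, while $g\ge-|\theta|^2/4\ge-1/256$ everywhere. So no point of $\mathcal V$ is $\varepsilon$-optimal for $f_u$.

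*The tube is not learnt.* Run the algorithm on $f$ under the untruncated priors, for at most $n$ rounds. Let $\mathcal H$ be the history, including the random seed. It is independent of $u$.

We have $|\nabla_Wf|\le C\varepsilon s|a|(1+|\theta|)$. This gradient vanishes when $|a|>3$ and $\|W\|\le3$, because then $H\le\Lambda$. Thus $\mathbb E|\nabla_Wf|^2\le C\varepsilon^2s^2$ in each round.

The likelihood score in $W$ is a martingale whose increments are the noise times $\nabla_Wf$. The Gaussian log-Sobolev inequality, applied to the posterior, therefore gives
$$I(W;\mathcal H)\le I(W;\mathcal H\mid\theta)\le\frac{Cn\varepsilon^2s^2}m\le Cc_2m^2 .$$

Go through the rounds with $|w_t-Wa_t|<1/s$ in order. Select round $t$ if $a_t$ is at distance at least $5/s$ from the span of the previously selected vectors. Let $j=\lceil m/2\rceil$.

Suppose that $W$ were independent of $\mathcal H$. Exposing $W$ along the successive Gram–Schmidt directions, any fixed $j$ rounds would be the first $j$ selected with probability at most
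$$\mathbb P(|Z|\le\sqrt m/5)^j\le e^{-mj}.$$
So $j$ rounds would be selected with probability at most $n^je^{-mj}\le e^{-m^2/4}$. By Fano's inequality, the true probability is at most $4(I(W;\mathcal H)+\log2)/m^2\le0.01$ for small $c_2$.

On the complementary event, let $P$ project onto the orthogonal complement of the selected vectors. Its rank is at least $m/2$, and $|Pa_t|\le5/s$ whenever $\chi(v_t)>0$.

*The posterior of $\theta$.* The observations are linear in $\theta$. Given $(W,\mathcal H,u)$, its law is therefore $\mathcal N(\mu,Q^{-1})$, where $\mu$ does not depend on $u$ and
$$Q=256mI+9\varepsilon^2\sum_t\chi(v_t)^2a_ta_t^\top,\qquad\operatorname{tr}(PQP)\le C\big(m^2+n\varepsilon^2/s^2\big).$$
Consider the following conditions, all determined by $(W,\mathcal H,u)$.

1. We have $\|W\|\le3$, the algorithm stops by round $n$, and fewer than $j$ rounds are selected.
2. All plays and the recommendation lie in $\mathcal V$.
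3. We have $u^\top Pu\ge1/4$ and $u^\top PQPu\le100\operatorname{tr}(PQP)/m$.
4. We have $\langle\mu,u\rangle\le0$.

Condition 1 fails with probability at most $0.03$. Given condition 1, conditions 2 and 3 fail with total probability at most $0.03$. This follows from spherical concentration, with $c_3$ small, and Markov's inequality. Condition 4 fails with probability at most $1/2$, by symmetry. So all four hold with probability at least $1/4$.

When they hold, the Cauchy–Schwarz inequality gives $u^\top Q^{-1}u\ge(u^\top Pu)^2/u^\top PQPu$. Consequently
$$\frac1{R^2\,u^\top Q^{-1}u}\le C\ell\Big(1+\frac{n\varepsilon^2}{s^2m^2}\Big)\le C\ell+Cc_2k .$$
Choose $c_2$ small and $C_4$ large. The Gaussian tail lower bound then shows that $\langle\theta,u\rangle\le-1/R$ has conditional probability at least $4e^{-k/2}$.

Therefore conditions 1–4, $\langle\theta,u\rangle\le-1/R$ and $|\theta|\le1/8$ all hold with probability at least $e^{-k/2}-e^{-m/2}>\delta$. On this event, the run on $f_u$ with the same noise is identical to the run on $f$, and its recommendation is wrong. So the algorithm errs with probability greater than $\delta$ on some valid $f_u$. ∎

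### 6.9 Proof of Theorem 2

Lemma 4 gives the term $d^2k$. Up to a constant, this term dominates the other when $k>d/5$ or $\ell\ge c_4d$, for any fixed small $c_4$. Lemma 5 covers $C_4\ell\le k\le d/5$.

It remains to treat $k<C_4\ell$ with $\ell<c_4d$. Take an $(\varepsilon,1/8)$-PAC algorithm with at most $n$ expected plays, and truncate it after $8n$ plays. It still succeeds with probability at least $3/4$.

Repeat it $C\ell$ times, play each output $C\ell/\varepsilon^2$ times, and return the empirically best output. This procedure is $(3\varepsilon,e^{-C_4\ell})$-PAC. Lemma 5 gives
$$C\ell n+C\ell^2/\varepsilon^2\ge c\,d^{5/2}\ell^{-1/2}/\varepsilon^2 .$$
For small $c_4$, this implies $n\ge c\,d^{5/2}\ell^{-3/2}/\varepsilon^2\ge c\,d^{5/2}\sqrt k/(\ell^2\varepsilon^2)$. ∎
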